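# The optimal almost sure rate of derivative-free stochastic convex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic randomised-difference descent (SRDD) algorithm of Geng, Huang and Zhao minimises a smooth strongly convex function from noisy function values and converges with probability one. We determine how fast such convergence can be. In dimension $m$, with condition number $\kappa\geqslant2$ and noise variance $\sigma^2$, the best almost sure error that can be guaranteed as the number $t$ of iterations grows is
$$\sigma\sqrt{m\min\{\kappa,m\}\,\frac{\log\log t}{t}},$$
up to universal constants. A clipped version of SRDD attains this rate when $\kappa\leqslant m$. A second algorithm attains $\sigma m\sqrt{\log\log t/t}$ for continuous convex functions on any convex body, without smoothness or strong convexity. Conversely, every algorithm admits one fixed objective on which, with probability one, an error of the displayed order occurs infinitely often.

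## 1 | INTRODUCTION

We study the problem
$$\min_{w\in\Omega}F(w)=\mathbb E[f(w;\xi)],\qquad \Omega\subset\mathbf R^m,\tag{1}$$
when $F$ is convex and only noisy function values can be measured. Finite-difference methods for (1) go back to Kiefer and Wolfowitz [2], and randomised differences were developed in [3, 4]. Geng, Huang and Zhao [1] proved that their SRDD algorithm converges almost surely for smooth strongly convex $F$. Their theorem gives no rate along a trajectory, and their mean square bound is at best $\mathcal O(t^{-1/3})$.

Laws of the iterated logarithm are classical for the Kiefer–Wolfowitz recursion under additional regularity at the optimum [5, 6]. Almost sure rates of the form $o(t^{-\lambda})$ for biased gradient estimates appear in [7]. These results concern particular recursions. With gradient feedback, tight time-uniform bounds containing an iterated logarithm are proved in [8].

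More is known at a fixed horizon. For smooth strongly convex functions, the optimal expected error has order $m/\sqrt t$ when the other parameters are fixed [9, 10]; see [11] for higher smoothness. For general convex functions, the rate $t^{-1/2}$ without logarithms was recently obtained in dimension one [12]. In higher dimensions, [13, 14] give $m^{3/2}t^{-1/2}$ up to logarithmic factors, and [15] lowers the power of $m$. In worst-case expectation that power cannot go below $5/4$ [16]. None of these results identifies the optimal almost sure rate. Table 1 gives a comparison.

**TABLE 1** Guarantees for derivative-free convex optimisation with noisy values

| Reference | Objective | Guarantee | Error |
|---|---|---|---|
| [1] | smooth, strongly convex | almost sure | $o(1)$ |
| [9, 10] | smooth, strongly convex | expectation | $m/\sqrt t$ |
| [12] | convex, $m=1$ | fixed horizon | $1/\sqrt t$ |
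| [13, 14] | convex | high probability | $m^{3/2}\,\mathrm{polylog}(mt)/\sqrt t$ |
| This paper | smooth, strongly convex | almost sure, optimal | $\sqrt{m\min\{\kappa,m\}\log\log t/t}$ |
| This paper | convex | almost sure, optimal | $m\sqrt{\log\log t/t}$ |

We prove three results.

- SRDD with spherical perturbations and clipped differences has almost sure error $\mathcal O(\sigma\sqrt{m\kappa\log\log t/t})$. The noise needs only a bounded conditional variance (Theorem 1).
- Convexity alone allows the rate $\mathcal O(\sigma m\sqrt{\log\log t/t})$ (Theorem 2). The main tool is an inequality for random convex functions on a convex subset of $\mathbf R^m$:
$$\inf_x\mathbb Eg(x)-\mathbb E\inf_xg(x)\leqslant272\,m\,\sup_x\sqrt{\operatorname{Var}g(x)}.$$
- No algorithm improves on the smaller of these two rates by more than a universal factor (Theorem 3).

Section 2 describes the model and the clipped algorithm, and Section 3 analyses it. Section 4 treats general convex functions, Section 5 proves the lower bound, and Section 6 concludes. Known auxiliary results are stated in the Appendix.

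**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $\mathbf B(x,r)$ a closed ball, and $\mathcal P_\Omega$ the projection onto $\Omega$. We write $F_*=\min_\Omega F$, and $w_*$ is a minimiser. The letter $C$ denotes universal constants. Throughout,
$$\ell_t=\log\log\max\{t,16\},\qquad \nu_t=\sigma\sqrt{\ell_t/t}.$$
The sequence $\ell_t\geqslant1$ is nondecreasing and $\ell_t/t$ is decreasing.

## 2 | CLIPPED SRDD ALGORITHM

At iteration $t\geqslant1$ an algorithm selects two points $x_t^+,x_t^-$ and observes a noisy difference $Y_t$. Let $\mathcal F_t$ be the history through iteration $t$. Let $\mathcal F'_{t-1}$ be generated by $\mathcal F_{t-1}$ and the choices made at iteration $t$ before $Y_t$ is seen.

**Assumption 1.** The set $\Omega$ is compact and convex with nonempty interior, and $F$ is continuous and convex on $\Omega$.

**Assumption 2.** For known constants $\sigma>0$ and $K\geqslant0$,
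$$\mathbb E[Y_t|\mathcal F'_{t-1}]=F(x_t^+)-F(x_t^-),\qquad \operatorname{Var}(Y_t|\mathcal F'_{t-1})\leqslant\sigma^2+K^2\|x_t^+-x_t^-\|^2.$$

**Assumption 3.** For known $\bar\beta>0$ and $0<\mu\leqslant L$, the function $F$ is defined and can be queried on $\{x:\operatorname{dist}(x,\Omega)<2\bar\beta\}$. On this set it is $\mu$-strongly convex and $L$-smooth, that is, $F-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F$ are convex. We put $\kappa=L/\mu$.

**Remark 1.** In [1], $Y_t=f(x_t^+;\xi_t)-f(x_t^-;\xi_t)+\varepsilon_t$ with $f(\cdot;\xi)$ being $K$-Lipschitz. Assumption 2 then holds if the conditional variance of $\varepsilon_t$ is at most $\sigma^2$. For independent noises this is the variance condition of [1]. For dependent noises it is stronger than the unconditional bound stated there. Boundedness of $\Omega$ is implicit in [1], since a strongly convex Lipschitz function has a bounded domain.

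Under Assumption 3, set
$$\epsilon_t=\sqrt{m\kappa}\,\nu_t,\qquad \eta_t=\frac2{\mu t},\qquad \beta_t=\min\{\bar\beta,\sqrt{\epsilon_t/L}\},\qquad B_t=\sigma\sqrt{t/\ell_t}.$$

**ALGORITHM 1** Clipped SRDD

Start from $w_1\in\Omega$. For $t=1,2,\dots$:

1. Draw $\Delta_t$ uniformly from the unit sphere, independently of the past. Observe $Y_t$ at $x_t^\pm=w_t\pm\beta_t\Delta_t$.
2. Put $\bar Y_t=\max\{-B_t,\min\{Y_t,B_t\}\}$ and $d_t=\dfrac m{2\beta_t}\bar Y_t\Delta_t$.
3. Put $w_{t+1}=\mathcal P_\Omega(w_t-\eta_td_t)$ and $\bar w_t=\dfrac2{t(t+1)}\sum_{s\leqslant t}s\,w_s$.

**Remark 2.** Spherical smoothing [17, 18], clipping [19] and weighted averaging [20] are established devices. Here the radius $\beta_t$ balances the smoothing bias against the largest recurring fluctuations of the noise.

## 3 | ALMOST SURE RATE OF CLIPPED SRDD

Let $F_\beta$ be the smoothed function of Theorem A.1. Put
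$$\zeta_t=\nabla F_{\beta_t}(w_t)-d_t,\qquad \rho_t=\sqrt{\epsilon_t/\mu}.$$
We begin with two exponential moment bounds.

**Lemma 1.** *Under Assumptions 1–3, for all $t$ beyond a deterministic index and every $\mathcal F_{t-1}$-measurable vector $e$ with $\|e\|\leqslant1$,*
$$\mathbb E\Big[\exp\Big(\frac{2\ell_t\langle\zeta_t,e\rangle}{\mu t\rho_t}\Big)\Big|\mathcal F_{t-1}\Big]\leqslant \mathrm e^{9\ell_t/t},\qquad \mathbb E\big[\mathrm e^{\bar Y_t^2/B_t^2}\big|\mathcal F_{t-1}\big]\leqslant \mathrm e^{4\ell_t/t}.$$

*Proof.* The function $F$ is Lipschitz near $\Omega$ and $\beta_t\to0$. Hence, for large $t$,
$$\mathbb E[Y_t^2|\mathcal F'_{t-1}]\leqslant2\sigma^2,\qquad \mu\rho_t\beta_t=\sqrt m\,\nu_t.\tag{2}$$
Condition on $\mathcal F_{t-1}$, drop the index $t$, and let $Z=\sqrt m\langle\Delta,e\rangle$. By (2) and Theorem A.1, the first exponent equals $(\mathbb E[YZ]-\bar YZ)/B$.

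The even moments of $Z$ are at most those of a standard normal variable. Thus $\mathbb E|Z|\leqslant1$ and $\mathbb E[Z^2\mathrm e^{|Z|}]\leqslant2\mathbb E[Z^2\cosh Z]\leqslant4\sqrt{\mathrm e}<7$. From $\mathrm e^x\leqslant1+x+\frac12x^2\mathrm e^{|x|}$ we obtain
$$\log\mathbb E\,\mathrm e^{-\bar YZ/B}\leqslant-\mathbb E[\bar YZ]/B+7\sigma^2/B^2.$$
Also $|Y-\bar Y|\leqslant Y^2/B$, so $\mathbb E[(Y-\bar Y)Z]/B\leqslant2\sigma^2/B^2$. Since $\sigma^2/B^2=\ell_t/t$, the first bound follows. The second follows from (2) and $\mathrm e^x\leqslant1+2x$ on $[0,1]$. □

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies*
$$\limsup_{t\to\infty}\frac{\mu\|w_t-w_*\|^2+F(\bar w_t)-F_*}{\nu_t}\leqslant C\sqrt{m\kappa}\qquad\text{a.s.}$$

*Proof.* Write $G_t=F(w_t)-F_*\geqslant0$ and $V_t=(t-1)\|w_t-w_*\|$. The function $F_\beta$ is $\mu$-strongly convex, and $F\leqslant F_\beta\leqslant F+L\beta^2/2$. Therefore
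$$\langle\nabla F_{\beta_t}(w_t),w_t-w_*\rangle\geqslant G_t-\frac{\epsilon_t}2+\frac\mu2\|w_t-w_*\|^2.$$
Expand $\|w_{t+1}-w_*\|^2\leqslant\|w_t-w_*-\eta_td_t\|^2$ and multiply by $\mu t^2/4$. As $t^2-2t\leqslant(t-1)^2$,
$$\frac\mu4(V_{t+1}^2-V_t^2)+tG_t\leqslant\frac{t\epsilon_t}2+t\langle\zeta_t,w_t-w_*\rangle+\frac{\|d_t\|^2}\mu.\tag{3}$$

Fix a large $n=2^k$. For $n\leqslant t<2n$ define
$$a_n=90+\frac{V_n}{n\rho_n},\qquad e_t=\frac{t(w_t-w_*)}{2a_nn\rho_n}\,\mathbf 1\{V_t\leqslant a_nn\rho_n\}.$$
The vector $e_t$ is $\mathcal F_{t-1}$-measurable and $\|e_t\|\leqslant1$. On this block $2\ell_t/(t\rho_t)\geqslant\ell_n/(n\rho_n)$. Lemma 1, applied to a multiple of $e_t$, therefore shows that
$$\exp\sum_{t=n}^s\Big(\frac{\ell_n\langle\zeta_t,e_t\rangle}{\mu n\rho_n}-\frac{9\ell_n}n\Big),\qquad n\leqslant s<2n,$$
is a supermartingale of mean at most one. Apply the maximal inequality to it, and use Markov's inequality with the second bound of Lemma 1. With probability at least $1-2\mathrm e^{-2\ell_n}$,
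$$\max_{n\leqslant s<2n}\sum_{t=n}^s\langle\zeta_t,e_t\rangle\leqslant11\mu n\rho_n,\qquad \sum_{t=n}^{2n-1}\frac{\bar Y_t^2}{B_t^2}\leqslant6\ell_n.\tag{4}$$
Since $\mathrm e^{-2\ell_n}=(k\log2)^{-2}$ is summable, almost surely (4) holds for all large $k$.

By (2), $\|d_t\|^2/\mu=\frac m4\epsilon_t(t/\ell_t)^2\bar Y_t^2/B_t^2$. Under (4), its sum over the block is at most $6mn^2\epsilon_n/\ell_n$, which is at most $n^2\epsilon_n$ for large $n$. The terms $t\epsilon_t/2$ also sum to at most $n^2\epsilon_n$.

Suppose that $V_n,\dots,V_s\leqslant a_nn\rho_n$ for some $s<2n$. Summing (3) gives
$$\frac\mu4V_{s+1}^2+\sum_{t=n}^stG_t\leqslant\frac{n^2\epsilon_n}4\big[(a_n-90)^2+8+88a_n\big]\leqslant\frac{a_n^2n^2\epsilon_n}4,\tag{5}$$
where the last step uses $a_n\geqslant90$. Hence $V_{s+1}\leqslant a_nn\rho_n$, and by induction (5) holds throughout the block.

Since $\rho_{2n}\geqslant2^{-1/4}\rho_n$, it follows that $a_{2n}\leqslant90+0.6a_n$. So $\limsup a_n\leqslant225$, and $\mu\|w_t-w_*\|^2\leqslant C\epsilon_t$ eventually.

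Finally, $n^2\epsilon_n$ grows by a factor of at least $2^{3/2}$ from one block to the next. Summing (5) over blocks gives $\sum_{s\leqslant t}sG_s\leqslant Ct^2\epsilon_t$ eventually, because the finitely many exceptional blocks contribute a finite amount. Convexity yields $F(\bar w_t)-F_*\leqslant C\epsilon_t$. □

## 4 | ALMOST SURE RATE FOR GENERAL CONVEX FUNCTIONS

Assumption 3 is not used in this section, and all queries lie in $\Omega$. We first localise the minimum with ellipsoids, in the tradition of [17]. We then choose measurements by minimax duality, following the estimation-to-decisions scheme of [21].

That scheme needs a geometric inequality. Inequalities of this kind, with larger powers of $m$ and logarithmic factors, were proved in [22, 23]. Lemma 3 gives the linear dependence on $m$ that we need. It uses the following variant of radial isotropic position [24].

**Lemma 2.** *Let $a_1,\dots,a_r\in\mathbf R^n$, and let $q_1,\dots,q_r>0$ sum to one. There are $c_i\in[0,1]$ with $\sum_iq_ic_i\geqslant\frac12$ such that the vectors $b_i=c_ia_i$ satisfy $b_ib_i^T\preceq2n\sum_jq_jb_jb_j^T$ for all $i$.*

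*Proof.* For $\delta>0$ put $\Sigma(y)=\delta I+\sum_jq_jy_ja_ja_j^T$. Maximise $\sum_iq_iy_i$ over the nonempty compact set of $y\in[0,1]^r$ with $y_ia_i^T\Sigma(y)^{-1}a_i\leqslant2n$ for all $i$.

Increasing $y_i$ only relaxes the other constraints. So at a maximiser the $i$th constraint is tight whenever $y_i<1$. Since $\sum_iq_iy_ia_i^T\Sigma(y)^{-1}a_i\leqslant n$, these indices have total weight at most $\frac12$. Thus $\sum_iq_iy_i\geqslant\frac12$ and $y_ia_ia_i^T\preceq2n\Sigma(y)$. Take a limit point $y$ as $\delta\to0$ and set $c_i=\sqrt{y_i}\geqslant y_i$. □

**Lemma 3.** *Let $g_1,\dots,g_r$ be bounded convex functions on a convex set $D\subset\mathbf R^m$. Let $q$ be a probability vector and $\bar g=\sum_iq_ig_i$. If*
$$\sum_iq_i\big(g_i(x)-\bar g(x)\big)^2\leqslant v^2\quad\text{for all }x\in D,\tag{6}$$
*then $\inf\bar g-\sum_iq_i\inf g_i\leqslant272\,mv$.*

*Proof.* We may take all $q_i>0$. Put $n=m+1$. We shall prove the following claim, in which $\bar g$ may be any bounded convex function satisfying (6).

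*Claim.* If $s>0$ and there are $z_i\in D$ with $g_i(z_i)\leqslant\inf\bar g-s$ for every $i$, then $s\leqslant68nv$.

To deduce the lemma, let $P(s)$ be the weight of the indices with $\inf g_i<\inf\bar g-s$. If $P(s)>0$, restrict to these indices and renormalise, keeping $\bar g$ unchanged. Then (6) holds with $v^2/P(s)$, so $P(s)\leqslant(68nv/s)^2$. Hence $\int_0^\infty P(s)\,ds\leqslant136nv\leqslant272mv$, which gives the lemma.

*Step 1: homogenisation.* Normalise $\inf\bar g=0$. For a convex $g$ on $D$, define $\hat g(\lambda,\lambda x)=\lambda g(x)$ for $\lambda\geqslant0$ and $x\in D$. This function is convex and positively homogeneous, hence subadditive. Write $G_i$ and $G$ for the functions obtained from $g_i$ and $\bar g$.

Apply Lemma 2 to $a_i=(1,z_i)$. We work in the span of the $b_i$, in coordinates for which $\sum_iq_ib_ib_i^T=I$. Then
$$\|b_i\|^2\leqslant2n,\qquad\sum_iq_i\|b_i\|^2\leqslant n,\qquad G_i(b_i)\leqslant-sc_i.$$

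Let $\varphi=1+\tanh$. It satisfies $0<\varphi<2$, $\varphi'=\cosh^{-2}\leqslant1$ and $|\varphi''|\leqslant2\varphi'$. Let $\theta\sim\mathcal N(0,I/(16n))$, and write $\varphi_i,\varphi_i',\varphi_i''$ for the values at $\langle\theta,b_i\rangle$. Define
$$X=\sum_iq_i\varphi_ib_i,\qquad H=\sum_iq_i\varphi_i'b_ib_i^T,\qquad W_i=\varphi_iH^{-1}b_i,\qquad U_i=G_i(X)-G(X).$$
The matrix $H$ is the Jacobian of $\theta\mapsto X$, and $0\prec H\preceq I$. So this map is a local diffeomorphism into the interior of the cone generated by the $b_i$. Consequently $U_i$ is locally Lipschitz in $\theta$, and $G$ and all the $G_i$ are differentiable at $X$ for almost every $\theta$.

The homogenising coordinate of $X$ is $\lambda=\sum_iq_i\varphi_ic_i\in(0,2)$. Since $\mathbb E\varphi_i=1$, Lemma 2 and (6) give
$$\mathbb E\lambda\geqslant\tfrac12,\qquad\sum_iq_iU_i^2\leqslant4v^2.\tag{7}$$

*Step 2: integration by parts.* Subadditivity gives $\langle\nabla G_i(X),b_i\rangle\leqslant G_i(b_i)$. Homogeneity gives $\langle\nabla G(X),X\rangle=G(X)\geqslant0$. Hence, almost everywhere,
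$$\sum_iq_i\langle\nabla_\theta U_i,W_i\rangle=\sum_iq_i\varphi_i\langle\nabla G_i(X),b_i\rangle-\langle\nabla G(X),X\rangle\leqslant-s\lambda.$$
Put $S_i=16n\langle\theta,W_i\rangle-\operatorname{div}W_i$. Multiply the last display by $\chi(\theta/R)$, where $\chi\geqslant0$ is smooth, compactly supported and equal to one near zero. Take expectations, integrate by parts, and let $R\to\infty$. The limit is justified because $U_i$ is bounded, while $W_i$ and its derivatives grow at most exponentially. We obtain $\mathbb E\sum_iq_iU_iS_i\leqslant-s\,\mathbb E\lambda$. By (7) and the Cauchy–Schwarz inequality,
$$s\leqslant4v\Big(\sum_iq_i\mathbb ES_i^2\Big)^{1/2}.\tag{8}$$

*Step 3: the second moment.* If $e$ is a unit eigenvector of $H$, its eigenvalue is the average of the $\varphi_i'$ with weights $q_i\langle b_i,e\rangle^2$. Apply Jensen's inequality and sum over an eigenbasis to get
$$\mathbb E\operatorname{tr}H^{-3}\leqslant\sum_iq_i\|b_i\|^2\,\mathbb E\cosh^6\langle\theta,b_i\rangle\leqslant2n.\tag{9}$$
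The last step uses $\cosh^6z\leqslant\mathrm e^{3z^2}$ and $\operatorname{Var}\langle\theta,b_i\rangle\leqslant\frac18$.

By Theorem A.3,
$$\mathbb ES_i^2=16n\,\mathbb E\|W_i\|^2+\mathbb E\operatorname{tr}\big[(\nabla W_i)^2\big].$$
For the first term, $\sum_iq_i\|W_i\|^2\leqslant4\operatorname{tr}H^{-2}\leqslant4\operatorname{tr}H^{-3}$. For the second, differentiation gives
$$\nabla W_i=H^{-1}(\varphi_i'b_ib_i^T-\varphi_iT_i),\qquad T_i=\sum_jq_j\varphi_j''\langle b_j,H^{-1}b_i\rangle b_jb_j^T.$$
Writing $\tau_i=b_i^TH^{-1}b_i$, we have
$$\operatorname{tr}\big[(\nabla W_i)^2\big]=\big\|H^{-1/2}(\varphi_i'b_ib_i^T-\varphi_iT_i)H^{-1/2}\big\|_F^2\leqslant2\tau_i^2+8\|H^{-1/2}T_iH^{-1/2}\|_F^2.$$

The vectors $u_j=(q_j\varphi_j')^{1/2}H^{-1/2}b_j$ satisfy $\sum_ju_ju_j^T=I$. Thus, for any real numbers $\alpha_j$,
$$\Big\|\sum_j\alpha_ju_ju_j^T\Big\|_F^2=\sum_{j,k}\alpha_j\alpha_k\langle u_j,u_k\rangle^2\leqslant\sum_j\alpha_j^2\|u_j\|^2.$$
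The choice $\alpha_j=(\varphi_j''/\varphi_j')\langle b_j,H^{-1}b_i\rangle$ gives
$$\|H^{-1/2}T_iH^{-1/2}\|_F^2\leqslant4\sum_jq_j\tau_j\langle b_j,H^{-1}b_i\rangle^2.$$
Average over $i$ and use $\tau_j\leqslant b_j^TH^{-2}b_j$. This yields
$$\sum_iq_i\operatorname{tr}\big[(\nabla W_i)^2\big]\leqslant34\sum_jq_j\tau_j\,b_j^TH^{-2}b_j\leqslant34\sum_jq_j\|b_j\|^2\,b_j^TH^{-3}b_j\leqslant68n\operatorname{tr}H^{-3},$$
where the middle step is Hölder's inequality in an eigenbasis of $H$.

By (9), $\sum_iq_i\mathbb ES_i^2\leqslant(64n+68n)\cdot2n<(17n)^2$. The claim now follows from (8). □

**Lemma 4.** *Let $D\subset\mathbf R^m$ be convex, let $\mathcal X\subset D$ be finite, and let $x\mapsto[x]$ map $D$ into $\mathcal X$. Given $\nu>0$, let $\mathcal G$ be the set of convex $g$ on $D$ with $|g(x)-g([x])|\leqslant\nu$ for all $x$. Put $A=272m$. For every $h:\mathcal X\to\mathbf R$ there are probability vectors $p,\pi$ on $\mathcal X$ such that*
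$$\sum_xp(x)g(x)-\inf_Dg\leqslant2A\nu+\frac A\nu\sum_x\pi(x)\big(g(x)-h(x)\big)^2\quad\text{for all }g\in\mathcal G.\tag{10}$$

*Proof.* Each $g$ imposes a closed condition on $(p,\pi)$. By compactness, it suffices to treat finitely many functions $g_1,\dots,g_r$. The conditions are affine in $(p,\pi)$. By the minimax theorem, it then suffices to satisfy their average under each fixed probability vector $q$.

Let $\omega^2=\max_{x\in\mathcal X}\sum_iq_i(g_i(x)-h(x))^2$. Let $\pi$ be a point mass at a maximiser, and let $p$ be a point mass at a minimiser of $\bar g=\sum_iq_ig_i$ on $\mathcal X$. Comparing $g_i(x)$ with $h([x])$ shows that (6) holds with $v=\nu+\omega$. Also $\min_{\mathcal X}\bar g\leqslant\inf_D\bar g+\nu$. By Lemma 3,
$$\min_{\mathcal X}\bar g-\sum_iq_i\inf g_i\leqslant\nu+A(\nu+\omega)\leqslant2A\nu+A\omega^2/\nu,$$
since $\omega\leqslant\nu/4+\omega^2/\nu$. This is the averaged form of (10). □

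We always select the pair $(p,\pi)$ of least Euclidean norm, which depends measurably on $h$.

We now describe a run with a budget of $T$ iterations. Write $\ell=\ell_T$, $\nu=\nu_T$ and $\bar\sigma^2=\sigma^2+K^2\operatorname{diam}(\Omega)^2$, and fix $x_0\in\Omega$. For a convex body $Q$, let $\mathcal E(Q)$ be its John ellipsoid (Theorem A.2), dilated by $3m$ about its centre.

Given an ellipsoid $E$, the operation $\mathrm{Screen}(E,\tau,\delta)$ has three steps.

- Choose a maximal $\tau$-separated set $\mathcal Z\subset E\cap\Omega$, in coordinates where $E$ is a unit ball. It is a $\tau$-net with at most $(1+2/\tau)^m$ points.
- For each $x\in\mathcal Z$, estimate $F(x)-F(x_0)$ from $\lceil32\ell\rceil\lceil(96\bar\sigma/\delta)^2\rceil$ observations, using Theorem A.4 with variance bound $\bar\sigma^2$.
- Return the points whose estimate is within $5\delta/8$ of the smallest estimate.

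Define the following constants, none of which depends on $T$:
$$M(\tau)=2000\frac{\bar\sigma}\sigma\Big(1+\frac2\tau\Big)^{m/2},\quad\tau_0=\frac1{100m},\quad M_0=M(\tau_0),\quad\tau_1=\frac1{6mM_0},\quad M_1=M(\tau_1).$$

**ALGORITHM 2** Localisation and refinement with budget $T$

1. Put $J=\lceil\log_2T\rceil$, $\delta_j=2^{J-j}M_0\nu$ and $E_0=\mathcal E(\Omega)$. For $j=0,\dots,J-1$, let $Q_j$ be the convex hull of $\mathrm{Screen}(E_j,\tau_0,\delta_j)$, and put $E_{j+1}=\mathcal E(Q_j)$.
2. Let $\{z_1,\dots,z_r\}=\mathrm{Screen}(E_J,\tau_1,M_1\nu)$.
3. Put $\gamma=1/M_1$ and $\Lambda=\{\lambda\in\mathbf R^r:\sum_i\lambda_i=1,\ \lambda_i\geqslant\gamma/r\}$. Take a smallest $\gamma^2/r$-net of $\Lambda$ in the maximum norm, with points in $\Lambda$. Let $D$ and $\mathcal X$ be the images of $\Lambda$ and of this net under $\lambda\mapsto\sum_i\lambda_iz_i$. For $x\in D$, fix a preimage and let $[x]$ be the image of a nearest net point.
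4. Put $N=|\mathcal X|$, $h_0\equiv0$ and $\pi_0\equiv1$. For $k=0,\dots,N$:
   - If $k\geqslant1$, obtain $(p_k,\pi_k)$ from Lemma 4 with $h=h_k$.
   - For each $x\in\mathcal X$, form an estimate $y_k(x)$ of $F(x)-F(z_1)$ from $n_k(x)=\lceil T\pi_k(x)/(4N)+\sqrt T\rceil$ observations, using Theorem A.4 with variance bound $2\sigma^2$.
   - Put $h_{k+1}(x)=(1-\pi_k(x))h_k(x)+\pi_k(x)y_k(x)$.
5. Return $N^{-1}\sum_{k=1}^N\sum_xp_k(x)\,x$.

If the budget is exhausted or some $Q_j$ has empty interior, the run returns $x_0$. We perform consecutive runs with $T=2,4,8,\dots$, each occupying $T$ iterations. The estimate $\hat w_t$ is the output of the last run completed by iteration $t$.

Write $S(\delta)=\{x\in\Omega:F(x)\leqslant F_*+\delta\}$. In the next two proofs, constants in $\mathcal O(\cdot)$ may depend on $m$ and $\bar\sigma/\sigma$.

**Lemma 5.** *Under Assumptions 1 and 2, for large $T$, steps 1 and 2 use at most $T/4$ iterations. With probability $1-\mathcal O((\log T)^{-3})$, all the $z_i$ lie in $S(M_1\nu)$ and at least one lies in $S(\nu)$.*

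*Proof.* A call with $\delta=2^iM(\tau)\nu$ costs at most $33\cdot96^2\,T/(2000^2\,4^i)+\mathcal O(\ell)$ iterations. Each $i\in\{0,\dots,J\}$ occurs once, so the total is at most $T/9+\mathcal O(\ell\log T)$.

By Theorem A.4, each estimate has error at most $\delta/16$, except with conditional probability at most $9\mathrm e^{-4\ell}=9(\log T)^{-4}$. There are $\mathcal O(\log T)$ estimates. Assume from now on that all are this accurate. Whenever $\mathcal Z$ meets $S(\delta/4)$, we then have
$$\mathcal Z\cap S(\delta/2)\subset\mathrm{Screen}(E,\tau,\delta)\subset S(\delta).\tag{11}$$
Convexity also gives
$$(1-a)w_*+aS(\delta)\subset S(a\delta),\qquad0<a\leqslant1.\tag{12}$$

We show by induction that $S(\delta_j)$ is contained in $E_j$ and contains a translate of $E_j/(6m)$. For $j=0$ this holds because $\delta_0\geqslant T\nu\to\infty$, so that $S(\delta_0)=\Omega$ for large $T$.

Suppose it holds for $j$, and use coordinates where $E_j$ is a unit ball. By (12), $S(\delta_j/4)$ contains a ball of radius $1/(24m)>\tau_0$, so (11) applies. Likewise $S'=S(\delta_{j+1})$ contains a ball $\mathbf B(c,1/(12m))$.

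Take $y\in(S'+c)/2$. Then $\mathbf B(y,1/(24m))\subset S'$. For any unit vector $e$, some $x\in\mathcal Z$ lies within $\tau_0$ of $y+e/(48m)$. This point belongs to $S'$, hence to $Q_j$, and satisfies $\langle x-y,e\rangle>0$. By separation, $y\in Q_j$.

In particular $c\in Q_j$ and $S'\subset2Q_j-Q_j$. If $z+\mathcal B$ is the John ellipsoid of $Q_j$, with centre $z$, it follows that $S'\subset z+3m\mathcal B=E_{j+1}$. By (11) and (12), $S'$ contains $(w_*+Q_j)/2$, and hence a translate of $\mathcal B/2$. This completes the induction.

Since $\delta_J=M_0\nu$, (12) shows that $S(\nu)\subset E_J$ contains a translate of $\tau_1E_J$. So the last net meets $S(\nu)$, and (11) finishes the proof. □

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $K=0$ or that $F$ has a unique minimiser. Then*
$$\limsup_{t\to\infty}\frac{F(\hat w_t)-F_*}{\nu_t}\leqslant Cm\qquad\text{a.s.}$$
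*In the remaining case the same conclusion holds with $\sigma$ replaced by $\bar\sigma$, both in the algorithm and in $\nu_t$.*

*Proof.* The last statement follows from the first, because Assumption 2 holds on $\Omega$ with parameters $(\bar\sigma,0)$.

Fix a large $T$, and condition on a history of steps 1 and 2 for which the conclusion of Lemma 5 holds. The number $N$ is bounded in terms of $m$ and $\bar\sigma/\sigma$. Step 4 costs $T/2+\mathcal O(\sqrt T)$ iterations, so the budget suffices. Its queries lie in $S(M_1\nu)$, whose diameter tends to zero if the minimiser is unique. Thus the variance bound $2\sigma^2$ is valid for large $T$.

If $z_i\in S(\nu)$, the point $(1-\gamma)z_i+\gamma r^{-1}\sum_jz_j$ lies in $D\cap S(2\nu)$. Hence
$$\inf_DF\leqslant F_*+2\nu.\tag{13}$$
Next let $\lambda,\lambda'\in\Lambda$ satisfy $\|\lambda-\lambda'\|_\infty\leqslant\gamma^2/r$, and let $x,x'$ be their images. Then $\lambda''=\lambda+(\lambda'-\lambda)/\gamma$ is a probability vector, and $\lambda'=(1-\gamma)\lambda+\gamma\lambda''$. So
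$$F(x')\leqslant(1-\gamma)F(x)+\gamma(F_*+M_1\nu)\leqslant F(x)+\nu.$$
By symmetry, $g=F-F(z_1)$ belongs to the class $\mathcal G$ of Lemma 4.

Put $u_k=h_k-g$ and $e_k=y_k-g$ on $\mathcal X$. Then $u_1=e_0$, and pointwise $u_{k+1}^2\leqslant(1-\pi_k)u_k^2+\pi_ke_k^2$. Telescoping gives
$$\frac1N\sum_{k=1}^N\sum_x\pi_k(x)u_k(x)^2\leqslant\frac1N\sum_{k=0}^N\sum_x\pi_k(x)e_k(x)^2\leqslant\frac4T\sum_{k=0}^N\sum_xn_k(x)e_k(x)^2.\tag{14}$$

Let $R_{k,x}=\min\{n_k(x)e_k(x)^2/(72\sigma^2),\lfloor\sqrt T\rfloor\}$. Conditionally on the history before this estimate, Theorem A.4 gives $\mathbb P(R_{k,x}>b)\leqslant9\mathrm e^{-b/8}$ for every integer $b\geqslant0$. The conditional mean of $\mathrm e^{R_{k,x}/16}$ is therefore at most $1+9\sum_{b\geqslant0}\mathrm e^{(1-b)/16}<200$. Hence
$$\mathbb P\Big(\sum_{k,x}R_{k,x}>48\ell\Big)\leqslant200^{N(N+1)}\mathrm e^{-3\ell}=\mathcal O((\log T)^{-3}).$$
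Outside this event no truncation is active, since $48\ell<\lfloor\sqrt T\rfloor$ for large $T$. The right side of (14) is then at most $4\cdot72\cdot48\,\nu^2$. By convexity, (10) and (13), the output of the run has error at most $Cm\nu$.

The failure probabilities are summable over $T=2^k$, so almost surely all but finitely many runs satisfy this bound. The last run completed by iteration $t$ has $t/4\leqslant T\leqslant t$, and therefore $\nu_T\leqslant2\nu_t$. □

**Remark 3.** The factor $m$ is smaller than the factor $m^{5/4}$ that is unavoidable in worst-case expectation [16]. The two are compatible because any term $C(m)/\sqrt t$ is eventually negligible against $\nu_t$. Our results are asymptotic in this sense. In particular, Algorithm 2 uses nets of size at least exponential in $m$. It establishes the optimal rate and is not meant for practical use.

## 5 | LOWER BOUND FOR ALL ALGORITHMS

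We construct one objective that is difficult at infinitely many scales. The building block moves the minimiser of a paraboloid while changing its values very little. A related deformation was used in [25] to bound an information ratio from below. Ours also controls the curvature and restores the paraboloid near the new minimiser, so that it can be nested in the manner of [17]. The idea of deriving an iterated logarithm from non-summable testing errors goes back to Farrell [26]; see also [8].

**Lemma 6.** *Let $3/m\leqslant\alpha\leqslant3$. There are a number $r_\alpha>0$, a function $\phi_0$, and functions $\phi_v$ on $\mathbf R^m$ indexed by unit vectors $v$, with the following properties.*

*(a) $\phi_v$ vanishes outside $\mathbf B(0,10)$, and $|\phi_v|\leqslant25$.*

*(b) $g_v=\frac52\|\cdot\|^2+\phi_v$ is $\alpha$-strongly convex and $6$-smooth.*

*(c) $g_v(x)-\frac52\|x-v/5\|^2$ is constant on $\mathbf B(v/5,r_\alpha)$.*

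*(d) For $v$ uniform on the sphere and every $x$, $\mathbb E(\phi_v(x)-\phi_0(x))^2\leqslant200^2\alpha^3/m$.*

*Proof.* Let $P$ be the $C^1$ function with $P(r)=\frac52r^2$ for $r\geqslant10$, $P'(r)=6r-10$ on $[5,10]$, and $P'(r)=4r$ on $[0,5]$. Define
$$b(r)=\int_r^\infty\min\{u,(4-\alpha)(1+\alpha-u)_+\}\,du,$$
$$\phi_v(x)=P(\|x\|)-\tfrac52\|x\|^2-b(\|x-v\|),\qquad\phi_0(x)=P(\|x\|)-\tfrac52\|x\|^2-b\big(\sqrt{1+\|x\|^2}\big).$$
We have $0\leqslant P(r)-\frac52r^2\leqslant25$ and $0\leqslant b\leqslant8$, and $b(\|x-v\|)$ vanishes outside $\mathbf B(0,5)$. This gives (a).

The gradient of $g_v$ is Lipschitz, so it suffices to bound its Hessian almost everywhere. The Hessian of $P(\|x\|)$ equals $4I$ in $\mathbf B(0,5)$ and has eigenvalues in $[4,6]$ elsewhere. The Hessian of $-b(\|x-v\|)$ has radial eigenvalue in $\{1,\alpha-4,0\}$ and tangential eigenvalues in $[0,1]$. This gives (b).

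Let $r_0=(4-\alpha)(1+\alpha)/(5-\alpha)$, which exceeds $4/5$ for $0<\alpha\leqslant3$. On $\mathbf B(v,r_0)$, the function $g_v$ equals $2\|x\|^2+\frac12\|x-v\|^2$ plus a constant. This gives (c) with $r_\alpha=r_0-4/5$.

For (d), first note that, with $r=\sqrt y$,
$$\Big|\frac d{dy}b(\sqrt y)\Big|=\frac12\min\Big\{1,\frac{(4-\alpha)(1+\alpha-r)_+}r\Big\}\leqslant2\big((1+\alpha)^2-y\big)_+.$$
For $r\geqslant4/5$ this follows from $r(r+1+\alpha)>1$. For $r<4/5$ the right side exceeds $\frac12$.

Claim (d) is trivial at $x=0$. Otherwise put $h=\|x\|$, $z=|\langle x,v\rangle|/h$ and $a=5\alpha+z^2$. The interval between $1+h^2$ and $\|x-v\|^2$ has length $2hz$, and on it $(1+\alpha)^2-y\leqslant a-(h-z)^2$. The last quantity is positive only if $h\leqslant2\sqrt a$. Hence $|\phi_v(x)-\phi_0(x)|\leqslant8za^{3/2}$. By Theorem A.1 and $1/m\leqslant\alpha/3$,
$$\mathbb E(\phi_v(x)-\phi_0(x))^2\leqslant256\,\mathbb E[125\alpha^3z^2+z^8]\leqslant256\Big(\frac{125\alpha^3}m+\frac{105}{m^4}\Big)\leqslant\frac{200^2\alpha^3}m.\qquad\square$$

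**Theorem 3.** *Let $\Omega$ be as in Assumption 1, and let $\kappa=L/\mu\geqslant2$. Consider any randomised algorithm that queries arbitrary points $x_t^\pm\in\mathbf R^m$, observes both values $F(x_t^\pm)$ with independent $\mathcal N(0,\sigma^2/2)$ noises, and outputs estimates $\hat w_t$. There is a $\mu$-strongly convex and $L$-smooth function $F$ on $\mathbf R^m$, with global minimiser $w_*\in\Omega$, such that almost surely*
$$\limsup_{t\to\infty}\frac{2(F(\hat w_t)-F_*)}{\nu_t}\geqslant\limsup_{t\to\infty}\frac{\mu\|\hat w_t-w_*\|^2}{\nu_t}\geqslant\frac{\sqrt{m\min\{\kappa,m\}}}{25000}.$$

*Proof.* The first inequality follows from strong convexity. We prove the second.

*Step 1: a random objective.* Put $\kappa'=\min\{\kappa,2m\}$ and $\alpha=6/\kappa'\in[3/m,3]$. Define $t_k$ and $s_k>0$ by
$$t_k=(k!)^2,\qquad\mu s_k^2=\frac\sigma{400}\sqrt{\frac{m\log k}{\alpha t_k}}.\tag{15}$$
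Then $s_{k+1}/s_k\to0$. Fix an interior point $c$ of $\Omega$. Choose $k_0\geqslant2$ so that $10s_{k+1}<r_\alpha s_k$ for $k\geqslant k_0$, and $\mathbf B(c,\sum_{k\geqslant k_0}s_k)\subset\Omega$.

Let $v_k$, $k\geqslant k_0$, be independent uniform unit vectors. Starting from $c_{k_0-1}=c$ and $\Phi_{k_0-1}(x)=\frac{5\mu}{2\alpha}\|x-c\|^2$, put
$$c_k=c_{k-1}+\frac{s_kv_k}5,\qquad \Phi_k(x)=\Phi_{k-1}(x)+\frac{\mu s_k^2}\alpha\,\phi_{v_k}\Big(\frac{x-c_{k-1}}{s_k}\Big).$$
By induction and Lemma 6(c), $\Phi_k$ equals $\frac{5\mu}{2\alpha}\|x-c_k\|^2$ plus a constant on $\mathbf B(c_k,r_\alpha s_k)$. The next perturbation is supported in the interior of this ball. By Lemma 6(b), every $\Phi_k$ is therefore $\mu$-strongly convex and $\kappa'\mu$-smooth, with minimiser $c_k$.

By Lemma 6(a), $\Phi_k$ converges uniformly to a function $F$, which is $\mu$-strongly convex and $L$-smooth. Its minimiser is $w_*=\lim c_k\in\Omega$. Uniformly in $(v_k)$,
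$$\|F-\Phi_k\|_\infty=\mathcal O(s_{k+1}^2),\qquad\|w_*-c_k\|=o(s_k).\tag{16}$$

*Step 2: separating the scales.* Epoch $k_0$ consists of the iterations $t\leqslant t_{k_0}$, and epoch $k>k_0$ of those with $t_{k-1}<t\leqslant t_k$. Let $\mathbb P$ be the joint law of $(v_k)$ and the infinite history when the objective is $F$. Let $\mathbb Q$ be the joint law when queries in epoch $k$ are instead answered using $\Phi_k$.

Shifting the mean of one observation by $u$ contributes $u^2/\sigma^2$ to the Kullback–Leibler divergence. By the chain rule, (15) and (16),
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\leqslant\sum_k\mathcal O(t_ks_{k+1}^4)=\sum_k\mathcal O\Big(\frac{\log k}{k^2}\Big)<\infty.$$
Hence every $\mathbb Q$-almost sure event is $\mathbb P$-almost sure.

*Step 3: infinitely many errors.* Let $\mathcal H_k$ be generated by $v_{k_0},\dots,v_k$ and the history through iteration $t_k$. Define
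$$\mathcal A_k=\{\langle\hat w_{t_k}-c_{k-1},v_k\rangle\leqslant0\}\in\mathcal H_k.$$
Fix $k>k_0$, and let $\mathbb Q_1$ be the law under $\mathbb Q$ of $v_k$ and epoch $k$, conditional on $\mathcal H_{k-1}$. Under this law $v_k$ is uniform. Let $\mathbb Q_0$ be the corresponding law when $\phi_{v_k}$ is replaced by $\phi_0$ in $\Phi_k$.

Under $\mathbb Q_0$, the queries and the output are independent of $v_k$. Thus $\mathbb Q_0(\mathcal A_k)\geqslant\frac12$, and Lemma 6(d) applies to each query. This gives
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\leqslant\frac{2t_k}{\sigma^2}\cdot\frac{\mu^2s_k^4}{\alpha^2}\cdot\frac{200^2\alpha^3}m=\frac12\log k.$$
By data processing, the same divergence is at least $\frac12\log(1/\mathbb Q_1(\mathcal A_k))-\log2$. Therefore
$$\mathbb Q(\mathcal A_k|\mathcal H_{k-1})\geqslant\frac1{4k}.$$
By Theorem A.5, infinitely many $\mathcal A_k$ occur $\mathbb Q$-almost surely, and hence $\mathbb P$-almost surely.

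On $\mathcal A_k$ we have $\|\hat w_{t_k}-c_k\|\geqslant s_k/5$. Since $\ell_{t_k}\sim\log k$, (15) and (16) give
$$\limsup_{t\to\infty}\frac{\mu\|\hat w_t-w_*\|^2}{\nu_t}\geqslant\frac{\sqrt{m\kappa'}}{10^4\sqrt6}\qquad\mathbb P\text{-a.s.}$$
By Fubini's theorem, for almost every fixed sequence $(v_k)$ this holds with probability one. Any such sequence defines the required $F$. □

The difference of the two observations in Theorem 3 satisfies Assumption 2 with $K=0$, so the upper and lower bounds can be combined.

**Corollary 1.** *Let $\kappa\geqslant2$. Let $\Gamma$ be the infimum of the constants $c$ for which some algorithm guarantees*
$$\limsup_{t\to\infty}\frac{F(\hat w_t)-F_*}{\sigma\sqrt{\log\log t/t}}\leqslant c\qquad\text{a.s.},$$
*with $\hat w_t\in\Omega$, on every problem satisfying Assumptions 1–3. Then*
$$C^{-1}\sqrt{m\min\{\kappa,m\}}\leqslant\Gamma\leqslant C\sqrt{m\min\{\kappa,m\}}.$$
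*The same holds for the error $\mu\|\hat w_t-w_*\|^2$. Under Assumptions 1 and 2 alone, with $K=0$, the optimal constant for $F(\hat w_t)-F_*$ has order $m$.*

*Proof.* Use Theorem 1 if $\kappa\leqslant m$ and Theorem 2 otherwise, together with $\mu\|w-w_*\|^2\leqslant2(F(w)-F_*)$ on $\Omega$. Theorem 3 gives the lower bounds, with $\kappa=2m$ for the last statement. □

## 6 | CONCLUSION

The almost sure convergence theorem of [1] has been sharpened to a rate that is optimal jointly in the number of iterations, the noise level, the dimension and the condition number. Clipped SRDD attains it when $2\leqslant\kappa\leqslant m$. Once $\kappa$ exceeds $m$, smoothness and strong convexity improve the worst-case almost sure rate of the objective value by at most a universal factor. Two questions remain open: the exact value of $\Gamma$, and whether a polynomial-time algorithm can attain the rate of Theorem 2.

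## REFERENCES

1. Geng, X., Huang, G., Zhao, W.: Almost sure convergence of randomised-difference descent algorithm for stochastic convex optimisation. IET Control Theory Appl. 15, 2183–2194 (2021)
2. Kiefer, J., Wolfowitz, J.: Stochastic estimation of the maximum of a regression function. Ann. Math. Stat. 23(3), 462–466 (1952)
3. Spall, J.C.: Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. IEEE Trans. Autom. Control 37(3), 332–341 (1992)
4. Chen, H.F., Duncan, T.E., Pasik-Duncan, B.: A Kiefer–Wolfowitz algorithm with randomized differences. IEEE Trans. Autom. Control 44(3), 442–453 (1999)
5. Gaposhkin, V.F., Krasulina, T.P.: On the law of the iterated logarithm for stochastic approximation processes. Theory Probab. Appl. 19(4), 844–850 (1975)
6. Ruppert, D.: Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. Ann. Probab. 10(1), 178–187 (1982)
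7. Karandikar, R.L., Vidyasagar, M.: Convergence rates for stochastic approximation: Biased noise with unbounded variance, and applications. arXiv:2312.02828 (2023)
8. Chen, K., Feng, Y., Wang, T.: Revisiting stochastic gradient descent for strongly convex objectives: Tight uniform-in-time bounds. arXiv:2508.20823 (2025)
9. Shamir, O.: On the complexity of bandit and derivative-free stochastic convex optimization. In: Conference on Learning Theory (2013)
10. Akhavan, A., Pontil, M., Tsybakov, A.B.: Exploiting higher order smoothness in derivative-free optimization and continuous bandits. In: Advances in Neural Information Processing Systems 33 (2020)
11. Zhang, H., et al.: Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276 (2026)
12. Carpentier, A., Rouyer, C., Tsybakov, A., Akhavan, A.: Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938 (2026)
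13. Fokkema, H., van der Hoeven, D., Lattimore, T., Mayo, J.J.: Online Newton method for bandit convex optimisation. In: Conference on Learning Theory (2024)
14. Bakhtiari, A., Jamieson, K., Lattimore, T., Ratliff, L.: Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531 (2026)
15. Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body. arXiv:2612.49284
16. Rajaraman, N., Han, Y.: The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652 (2026)
17. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
18. Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: Gradient descent without a gradient. In: ACM-SIAM Symposium on Discrete Algorithms, pp. 385–394 (2005)
19. Nazin, A.V., Nemirovsky, A.S., Tsybakov, A.B., Juditsky, A.B.: Algorithms of robust stochastic optimization based on mirror descent method. Autom. Remote Control 80(9) (2019)
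20. Lacoste-Julien, S., Schmidt, M., Bach, F.: A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002 (2012)
21. Foster, D.J., Kakade, S.M., Qian, J., Rakhlin, A.: The statistical complexity of interactive decision making. arXiv:2112.13487
22. Bubeck, S., Eldan, R.: Multi-scale exploration of convex functions and bandit convex optimization. arXiv:1507.06580 (2015)
23. Lattimore, T.: Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475 (2020)
24. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. 65(4), 612–625 (2002)
25. Bakhtiari, A., Lattimore, T., Szepesvári, C.: Thompson sampling for bandit convex optimisation. In: Conference on Learning Theory, pp. 231–263 (2025)
26. Farrell, R.H.: Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Stat. 35(1), 36–72 (1964)
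27. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187–204 (1948)
28. Nualart, D.: The Malliavin Calculus and Related Topics, 2nd edn. Springer (2006)
29. Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I.: Sub-Gaussian mean estimators. Ann. Stat. 44(6), 2695–2725 (2016)
30. Williams, D.: Probability with Martingales. Cambridge University Press (1991)

## APPENDIX

The following known results were used above.

**Theorem A.1** ([17, 18]). *Let $U$ and $\Delta$ be uniform on the unit ball and the unit sphere of $\mathbf R^m$, respectively. If $F$ is continuous near $\mathbf B(w,\beta)$, then $F_\beta(w)=\mathbb EF(w+\beta U)$ satisfies*
$$\nabla F_\beta(w)=\frac m{2\beta}\mathbb E\big[(F(w+\beta\Delta)-F(w-\beta\Delta))\Delta\big].$$
*The spherical moments satisfy $\mathbb E\langle\Delta,e\rangle^{2j}\leqslant(2j-1)!!/m^j$ for $\|e\|\leqslant1$ and $j\geqslant1$.*

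**Theorem A.2** ([27]). *If $z+\mathcal B$, with centre $z$, is the ellipsoid of largest volume in a convex body $Q\subset\mathbf R^m$, then $Q\subset z+m\mathcal B$.*

**Theorem A.3** ([28, Section 1.3]). *Let $\theta\sim\mathcal N(0,I/a)$. Let $W$ be a smooth vector field which, together with its first two derivatives, grows at most exponentially. Then*
$$\mathbb E\big(a\langle\theta,W\rangle-\operatorname{div}W\big)^2=a\,\mathbb E\|W\|^2+\mathbb E\operatorname{tr}\big[(\nabla W)^2\big].$$

The next construction is taken from [29]. We include the proof because our observations may be dependent.

**Theorem A.4.** *Let $Y_1,\dots,Y_n$ have conditional mean $a$ and conditional variance at most $s^2$, each given the past. There is an estimator $\hat a$, depending only on the observations and on $s$, such that*
$$\mathbb P\big(|\hat a-a|>6s\sqrt{b/n}\big)\leqslant9\mathrm e^{-b/8},\qquad b=1,\dots,n.$$

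*Proof.* For each $b$, form $b$ consecutive blocks of length $\lfloor n/b\rfloor\geqslant n/(2b)$. Let $I_b$ be the closed interval of radius $3s\sqrt{b/n}$ around a median of the block means. By Chebyshev's inequality, each block mean is farther than this radius from $a$ with conditional probability at most $\frac14$. The Azuma–Hoeffding inequality gives $\mathbb P(a\notin I_b)\leqslant\mathrm e^{-b/8}$.

Let $\hat b$ be the least index with $\bigcap_{j=\hat b}^nI_j\neq\emptyset$, and let $\hat a$ be the midpoint of this intersection. Except with probability at most $\sum_{j\geqslant b}\mathrm e^{-j/8}\leqslant9\mathrm e^{-b/8}$, we have $a\in I_j$ for all $j\geqslant b$. In that case $\hat b\leqslant b$, and both $a$ and $\hat a$ lie in $I_b$. □

**Theorem A.5** (Lévy; [30, Section 12.15]). *Let $(\mathcal H_k)$ be a filtration and let $\mathcal A_k\in\mathcal H_k$. If $\sum_k\mathbb P(\mathcal A_k|\mathcal H_{k-1})=\infty$ almost surely, then almost surely infinitely many $\mathcal A_k$ occur.*
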